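# A Short Proof of the Hassin–Ravi–Salman Bounds for Capacitated Network Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-sink capacitated network design, every source of an undirected graph sends its integer demand to the sink along one path, and edge capacity is bought in copies of a single cable. Hassin, Ravi and Salman proved that a ρ-approximation for the Steiner tree problem yields a (ρ + 2)-approximation for this problem, and a (ρ + 1)-approximation when all demands are one. We derive both bounds from one short argument. The demands are laid out on a line in the depth-first order of a Steiner tree, equally spaced points of the line become hubs, and each source uses the nearest one. A tree edge corresponds to an interval of the line, and at most half a cable's capacity crosses each end of that interval. No subtrees are peeled off, and no flow is cancelled.

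**Key Words.** Network design, Approximation algorithm, Steiner tree, Unsplittable flow, Tour partitioning.

## 1. Introduction

We consider a basic model of access network design, in which traffic from many users must reach one gateway over cables of a fixed size. A cable costs the same whether it is full or nearly empty, so it pays to gather traffic before sending it far.

An instance of the capacitated network design problem (CND) consists of a connected undirected graph $G=(V,E)$ with edge costs $c_e\ge 0$, a sink $t$, a set $S\subseteq V\setminus\{t\}$ of sources with positive integer demands $d_s$, and a positive integer $U$. Any number of cables may be installed on an edge $e$, each of cost $c_e$ and capacity $U$. Each source must send its whole demand to $t$ along one path. The flow on an edge, summed over both directions, may not exceed the capacity installed there. The goal is to minimize the cost of the cables, and we write OPT for the minimum.

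For large $U$ this is the Steiner tree problem, so CND is NP-hard. Let $\rho$ denote the ratio of a polynomial-time Steiner tree algorithm; one may take $\rho=\ln 4+\varepsilon$ [BGRS]. Salman et al. [SCRS] gave a constant-factor approximation for CND. Hassin, Ravi and Salman [HRS] obtained the ratio $\rho+2$, and $\rho+1$ for unit demands. Ravi and Sinha [RS] extended these bounds to a facility location version, which has recently been studied on trees [NV] and with hard facility capacities [ZX]. For demands at most $U$, Morsy and Nagamochi [MN] lowered $\rho+2$ to $\rho+15/8$; we do not reprove that refinement.

The difficulty in [HRS] is to gather demand at hubs while using only one cable on each edge of a Steiner tree. Their unit-demand algorithm repeatedly removes $U$ sources from a deepest subtree that has enough of them. This can overload tree edges, so it then cancels opposite flows, exchanges sources between groups and chooses hubs again. Integer demands are treated by a second gathering procedure with its own feasibility proof. The shortest alternative we know for unit demands uses the redistribution lemma of Gupta, Kumar and Roughgarden [GKR], which picks hubs along a tour of the tree with a random offset. That argument also cancels opposite flows. Because it splits demands, it does not directly give the integer case.

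In this paper we prove both theorems of [HRS], with the same ratios and hypotheses, from one gathering rule and one feasibility lemma. Each source goes to the *nearest* of a set of equally spaced points in depth-first order, whether that point lies ahead of it or behind it. The flow on a tree edge, with both directions added, is then at most $U/2+U/2$ from the start. Since nothing has to be cancelled, indivisible demands cause no extra difficulty. The Steiner tree algorithm is the only result we use without proof.

The other ingredients are known, and several come from the related problem of capacitated vehicle routing. Cutting a tour at equal distances and averaging over the offset is the method of Haimovich and Rinnooy Kan [HK], extended to unequal demands by Altinkemer and Gavish [AG] and applied to cables in [GKR]. Shortening the spacing to leave room for one small demand is the idea of the δ-tank lemma of Friggstad et al. [FMRS]. From [HRS] we keep the two lower bounds on OPT, the use of a Steiner tree together with shortest paths from hubs, and the direct routing of large demands. Our contribution is the nearest-point rule and its analysis in Lemma 2.1, which we have not seen elsewhere.

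Section 2 gives the algorithm and the bound for unit demands. Section 3 deduces the bound for integer demands, and Section 4 records two extensions.

## 2. Unit Demands

For unit demands the algorithm lists the sources in depth-first order, makes every $U$th one a hub, and sends each source to the hub nearest to it in the list. The same description works for demands up to an integer $\Delta$ with $1\le\Delta\le\lceil U/2\rceil$, provided that the spacing is

$$L=U+1-\Delta .$$

We give it in that form, since Section 3 needs it. The unit case is $\Delta=1$, $L=U$.

Let $T$ be a tree in $G$ that contains $S\cup\{t\}$ and whose cost $c(T)$ is at most $\rho$ times the minimum. Root it at $t$. Let $\ell(v)$ be the cost of a shortest path from $v$ to $t$ in $G$.

Let $R\subseteq S$ be a set of sources with demands at most $\Delta$. Number them $s_1,\dots,s_n$ in the order in which a depth-first search of $T$ first visits them, and put $D_0=0$ and $D_j=d_{s_1}+\dots+d_{s_j}$. We say that $s_j$ *owns* the interval of integers $D_{j-1}+1,\dots,D_j$, and that $t$ owns every integer outside $1,\dots,D_n$. Write $v(i)$ for the owner of $i$, and for an integer $r$ put

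$$F(r)=\sum_{i\equiv r \pmod L}\ell(v(i)).$$

Only finitely many terms are nonzero, because $\ell(t)=0$.

**Algorithm NEAREST$(R,\Delta)$**

1. Choose $r$ minimizing $F(r)$. Call the integers congruent to $r$ modulo $L$ *marks*.
2. Install one cable on every edge of $T$. For each mark $m$, install a separate cable along a shortest path from the *hub* $v(m)$ to $t$. (This path is empty if $v(m)=t$.)
3. Each source in $R$ picks the mark $m$ nearest to the midpoint of its interval, taking the smaller mark in a tie. Its demand travels to $v(m)$ on the cables of $T$, and from there to $t$ on the cable of $m$.

If a route repeats a node, we delete its cycles, which only lowers flows.

The algorithm runs in polynomial time even when $U$ and the demands are written in binary. Each source owns at most one mark, since $\Delta\le L$. Also $F(r)=F(r+1)$ unless $r\equiv D_j \pmod L$ for some $j$, so Step 1 need only try $r=D_0,\dots,D_n$.

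**Lemma 2.1.** *No cable installed by Algorithm NEAREST carries more than $U$ units, counting both directions.*

**Proof.** Suppose that a source with midpoint $\mu$ picks the mark $m$. Then $-L/2<\mu-m\le L/2$, and every integer $i$ that the source owns satisfies $|i-\mu|\le(\Delta-1)/2$. Adding these gives

$$-U/2<i-m\le U/2. \tag{1}$$

Exactly $U$ integers $i$ satisfy (1), so the cable of $m$ carries at most $U$ units.

Define a *gap* to be the space between two consecutive integers with different owners. A source *crosses* a gap if its interval and its mark lie on opposite sides of it. A source further to the right never picks a smaller mark, so all sources that cross a given gap lie on the same side of it. By (1), the integers they own are within $U/2$ of marks on the other side, and so are among the first $\lfloor U/2\rfloor$ integers counted from the gap. Hence the sources that cross any one gap have total demand at most $U/2$.

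Now let $e$ be an edge of $T$. By the depth-first order, the integers owned by nodes below $e$ form an interval $J$, possibly empty. The tree path from a source to its hub uses $e$ only if exactly one of the two is below $e$. In that case one of the source's interval and its mark lies inside $J$ and the other outside, so the source crosses one of the two gaps at the ends of $J$. The tree cable on $e$ therefore carries at most $U/2+U/2=U$ units. ∎

**Lemma 2.2.** *The cables installed by Algorithm NEAREST cost at most $c(T)+\frac1L\sum_{s\in R}d_s\ell(s)$.*

**Proof.** They cost $c(T)+\min_r F(r)$. Every integer lies in exactly one residue class modulo $L$, so $F(1)+\dots+F(L)=\sum_{s\in R}d_s\ell(s)$. The minimum is at most the average. ∎

**Theorem 2.3.** *Algorithm NEAREST$(S,1)$ has approximation ratio $\rho+1$ for CND with unit demands.*

**Proof.** For arbitrary positive demands we have

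$$c(T)\le\rho\cdot\mathrm{OPT}\qquad\text{and}\qquad \frac1U\sum_{s\in S}d_s\ell(s)\le \mathrm{OPT}. \tag{2}$$

The first inequality holds because the cables of an optimal solution connect $S\cup\{t\}$. For the second, suppose that this solution has $k_e$ cables and total flow $x_e$ on edge $e$. The path of each source $s$ costs at least $\ell(s)$, so

$$\sum_{s\in S} d_s\ell(s)\le\sum_e c_ex_e\le U\sum_e c_ek_e=U\cdot\mathrm{OPT}.$$

With $\Delta=1$ we have $L=U$. The output is feasible by Lemma 2.1, and it costs at most $(\rho+1)\,\mathrm{OPT}$ by Lemma 2.2 and (2). ∎

If $S=V\setminus\{t\}$, we can take $T$ to be a minimum spanning tree, and (2) holds with $\rho=1$.

**Corollary 2.4.** *CND has a 2-approximation when every node other than the sink is a source of demand one.*

## 3. Integer Demands

A source that fills more than half a cable can afford cables of its own. The remaining sources are already covered by Section 2.

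**Algorithm GENERAL**

1. Put $\Delta=\lceil U/2\rceil$ and $R=\{s\in S: d_s\le\Delta\}$. Run NEAREST$(R,\Delta)$.
2. Route each $s\in S\setminus R$ along a shortest path to $t$, on $\lceil d_s/U\rceil$ new cables.

**Theorem 3.1.** *Algorithm GENERAL has approximation ratio $\rho+2$ for CND with arbitrary positive integer demands.*

**Proof.** The output is feasible by Lemma 2.1. In Step 1 we have $L=\lfloor U/2\rfloor+1>U/2$. In Step 2 we have $\lceil d_s/U\rceil\le 2d_s/U$, since $\lceil x\rceil\le 2x$ for all $x\ge 1/2$. By Lemma 2.2 and (2), the cost is at most

$$c(T)+\frac2U\sum_{s\in R}d_s\ell(s)+\frac2U\sum_{s\in S\setminus R}d_s\ell(s)\le(\rho+2)\,\mathrm{OPT}. \qquad ∎$$

Taking $T$ to be a minimum spanning tree as before gives the following.

**Corollary 3.2.** *CND has a 3-approximation when every node other than the sink is a source with positive integer demand.*

## 4. Extensions

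The argument interpolates between the two theorems. If all demands are at most an integer $\Delta\le\lceil U/2\rceil$, then Lemmas 2.1 and 2.2 and the bounds (2) show that NEAREST$(S,\Delta)$ has ratio

$$\rho+\frac{U}{U+1-\Delta}.$$

Hassin, Ravi and Salman also treat a version with no prescribed sink, in which any node $v$ can absorb demand at a price of $f_v$ for each $U$ units or part thereof. As they observe, it reduces to CND. Add a new node $t$, and join it to each $v$ by an edge of cost $f_v$. A path to $t$ uses exactly one new edge, and buying $k$ cables on the edge $vt$ is the same as buying $kU$ units of absorption at $v$. Theorems 2.3 and 3.1 therefore hold for this version as well.
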